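# Finding a Junction Tree on $M$ σ-Fields With $O(M\log M)$ Expected Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the problem of deciding whether $M$ σ-fields on a discrete space with a finite signed measure admit a junction tree, and of finding one. The existence theorem of Pakzad and Anantharam reduces this problem to computing finest valid partitions, for which they had only an exponential search in the signed case. We characterize all junction trees, extend the existence theorem from a node to a subtree, and give a randomized algorithm that never errs and makes $O(M\log M)$ expected tests on every input. Apart from $M$ tests on null atoms, each test asks whether a marginal of the measure factors across two sets of σ-fields once a third set is fixed. For a nonnegative measure this is a conditional independence test. The bound is optimal up to a constant factor. On an explicitly given space of $N$ points, the algorithm uses $O(NM\log M)$ expected operations. Tests and arithmetic are assumed exact. No positivity, faithfulness, or degree assumption is needed.**

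***Index Terms*—Conditional independence, generalized distributive law (GDL), group testing, junction tree, randomized algorithms, signed measures.**

## I. Introduction

Message passing on a junction tree underlies many algorithms in coding and inference, and the generalized distributive law (GDL) [2] gives them a common description. In the GDL each node is a set of variables, and the existence of a junction tree can be decided in linear time [3]. Pakzad and Anantharam [1] replaced the sets of variables by σ-fields on a space with a signed measure, so that message passing can exploit structure that the variables do not show.

Finding the tree then becomes harder. The main theorem of [1] states that if a junction tree exists, then for each node there is one whose branches at that node form the *finest valid partition* of the other nodes. This gives a recursive algorithm, provided that the partitions can be computed. For unsigned measures, [1] reports polynomial time. For signed measures, it offers only an exponential search [1, Sec. IV-C].

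For a probability measure on $N$ points one can also use the Chow–Liu algorithm [4], which examines all pairs among the $M$ σ-fields in $O(NM^2)$ operations. For signed measures, pairs do not carry enough information.

*Example 1:* Let $R$ be the $3\times3$ matrix with $-1/3$ on the diagonal and $2/3$ elsewhere. It is symmetric, its rows sum to 1, and $R^2=I$. On $\{1,2,3\}^3$, with the three coordinate σ-fields, let

$$\mu(a,b,c)=\tfrac13R_{ab}R_{bc},\qquad \nu(a,b,c)=\tfrac13R_{ab}\,1(a=c).$$

Both measures have marginals $R/3$, $R/3$, and $I/3$ on the pairs $(1,2)$, $(2,3)$, and $(1,3)$. Fixing $b$ in $\mu$ leaves a matrix of rank 1, while fixing $a$ or $c$ leaves rank 3. Hence 1—2—3 is the only junction tree for $\mu$. For $\nu$, the chain 2—1—3 is a junction tree, but 1—2—3 is not, because fixing $b$ leaves rank 3. Thus no rule based on pairwise marginals can handle both measures. □

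We show that the problem can nevertheless be solved, for every finite signed measure, with $O(M\log M)$ expected tests and no possibility of error (Theorem 10). Any such method based on yes/no questions needs $(M-2)\log_2M$ of them in the worst case (Theorem 11). On a space of $N$ points given by a table, the expected number of operations is $O(NM\log M)$, a factor $\log M$ above the size of the table. This replaces the exponential search of [1]. For the exact existence problem, it also improves on the quadratic cost of [4] for probability measures.

Subquadratic algorithms are known under additional assumptions. Jagadish and Sen [5] and Afshar and Goodrich [6] reconstruct bounded-degree trees from separator queries. Lugosi *et al.* [7] recover a generic Gaussian tree of maximum degree $d$, with high probability, from $O(M\log M\max\{\log M,d\})$ covariances. Devroye *et al.* [8] test whether such a model is a tree. These methods rely on *faithfulness*, meaning that independence occurs only where the graph predicts it. Their queries involve at most three variables and ours involve sets, so the query counts are not directly comparable.

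For strictly positive distributions, tests on sets detect edges of the Markov graph, and group testing as in Angluin and Chen [12] applies. Strict positivity fails, however, as soon as two σ-fields share a nontrivial event, as overlapping GDL domains do. We know of no earlier subquadratic algorithm for unrestricted probability measures.

The paper is organized as follows. Section II recalls the problem, and Section III introduces the tests. Section IV describes all junction trees and extends the theorem of [1]. Section V gives the algorithm, and Section VI proves the upper and lower bounds. Section VII contains an example, and Section VIII concludes.

## II. The Junction Tree Problem

We use the definitions of [1]. Let $\Omega$ be finite or countable, let $\mu$ be a finite signed measure on a σ-field of subsets of $\Omega$, and let $\mathcal F_1,\dots,\mathcal F_M$ be sub-σ-fields, with $M\ge2$. Put $V=\{1,\dots,M\}$ and $\mathcal F_A=\bigvee_{i\in A}\mathcal F_i$, with $\mathcal F_\emptyset=\{\emptyset,\Omega\}$. Logarithms are to base 2.

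We write $\mathcal F\perp\!\!\!\perp\mathcal G\mid\mathcal H$ if the following hold for all $f\in\mathcal F$, $g\in\mathcal G$, and atoms $e$ of $\mathcal H$:

- $\mu(f\cap g\cap e)=0$ when $\mu(e)=0$;
- $\mu(f\cap g\cap e)\mu(e)=\mu(f\cap e)\mu(g\cap e)$ when $\mu(e)\ne0$.

A tree $T$ on $W\subseteq V$ is a *junction tree* if $\mathcal F_A\perp\!\!\!\perp\mathcal F_B\mid\mathcal F_i$ whenever $A,B\subseteq W$ and the node $i$ lies on every path from $A$ to $B$. The *branches* of $T$ at $i$ are the components of $T-i$. We write $T[U]$ for the subgraph induced on $U$.

A partition of $V\setminus\{i\}$ is *valid* if the σ-field of each part is conditionally independent, given $\mathcal F_i$, of the σ-field generated by the other parts. The finest valid partition is denoted by $P_i$. Theorem 5 of [1] says that if $V$ has a junction tree, then for each $i$ it has one whose branches at $i$ are the members of $P_i$.

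## III. Preliminaries

Signed conditional independence fails the weak union rule [1], because enlarging the conditioning σ-field can create null atoms. We therefore treat factorization and null atoms separately.

Let $x_i$ range over the atoms of $\mathcal F_i$, and let $x_A=(x_i)_{i\in A}$. Write $\mu(x_A)$ for the measure of $\bigcap_{i\in A}x_i$.

*Definition 1:* For disjoint $A,B,Z\subseteq V$, write $\langle A,B\mid Z\rangle$ if, for each fixed $x_Z$, the array $\mu(x_A,x_B,x_Z)$ has the form $f(x_A)g(x_B)$. A *split test* decides one such statement.

Call $\mathcal F_i$ *regular* if every $\mathcal F_V$-measurable subset of a null atom of $\mathcal F_i$ is null. Equivalently, $\mathcal F_\emptyset\perp\!\!\!\perp\mathcal F_V\mid\mathcal F_i$. A *regularity test* decides this for one $i$. □

The statement $\langle A,B\mid Z\rangle$ is trivially true if $A$ or $B$ is empty. Regularity is automatic if $\mu\ge0$.

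*Lemma 1:*

(a) If $\mu\ge0$, or if $Z=\{i\}$ with $\mathcal F_i$ regular, then $\langle A,B\mid Z\rangle$ is equivalent to $\mathcal F_A\perp\!\!\!\perp\mathcal F_B\mid\mathcal F_Z$.

(b) If $V$ has a junction tree, then every $\mathcal F_i$ is regular.

(c) Suppose every $\mathcal F_i$ is regular. A tree on $W$ is a junction tree iff $\langle A,B\mid\{i\}\rangle$ holds for every $i\in W$ and every division of the branches at $i$ into two groups, with unions $A$ and $B$.

*Proof:* See Appendix A. □

The algorithm will treat whole subtrees as single nodes. A *cluster system* $\mathcal V$ is a family of disjoint nonempty subsets of $V$, called *clusters*. Inside the brackets of Definition 1, a family of clusters stands for its union.

*Definition 2:* A nonempty family $D\subseteq\mathcal V$ is a *$\mathcal V$-bond* if it has no partition into nonempty families $A,B$ with $\langle A,B\mid\mathcal V\setminus D\rangle$. When the clusters are the single nodes of $W$, we speak of *$W$-bonds*. We omit the prefix when it is clear. □

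*Lemma 2:* Let $A,B,Z$ be disjoint families with union $\mathcal V$. Then $\langle A,B\mid Z\rangle$ holds iff no bond disjoint from $Z$ meets both $A$ and $B$. The maximal bonds disjoint from $Z$, called the *blocks given $Z$*, partition $\mathcal V\setminus Z$. In particular, $\langle A,B\mid Z\rangle$ holds iff $A$ is a union of blocks.

*Proof:* See Appendix A. □

Lemma 2 needs neither regularity nor a junction tree. It adapts to signed measures the dependency-basis and two-tuple arguments for multivalued dependencies [9], [10], and their counterpart for saturated conditional independence [11]. When $\mathcal F_i$ is regular, Lemmas 1(a) and 2 show that $P_i$ consists of the blocks of $V$ given $\{i\}$.

## IV. Structure of Junction Trees

Throughout this section, every $\mathcal F_i$ is assumed regular.

### A. Characterization of Junction Trees

*Theorem 3:* For a tree $T$ on $W$, the following are equivalent:

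1. $T$ is a junction tree.
2. Every $W$-bond is connected in $T$.
3. For every $i\in W$, every block of $W$ given $\{i\}$ is connected in $T$.

*Proof:* By Lemmas 1(c) and 2, statement 1 holds iff, for every $i$, no bond avoiding $i$ meets two branches at $i$. A set is connected in a tree iff no node outside it separates two of its members. Hence 1 and 2 are equivalent. Blocks are bonds, so 2 implies 3. Under 3, a bond avoiding $i$ lies in a connected set avoiding $i$, and therefore in one branch at $i$. This gives 1. □

### B. Replacing and Attaching Subtrees

*Lemma 4:* Let $T$ be a junction tree on $W$.

(a) If $U$ is nonempty and connected in $T$, then $T[U]$ is a junction tree. Replacing it by any junction tree on $U$ gives a junction tree on $W$.

(b) Let $\mathcal V$ partition $W$ into clusters connected in $T$. Then every $\mathcal V$-bond is connected in the tree $T/\mathcal V$ obtained by contracting the clusters.

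*Proof:* (a) The first assertion follows from the definition. Each component $d$ of $T-U$ is a branch at some $i(d)\in U$. Let $\kappa_d=\mu(x_d,x_{i(d)})/\mu(x_{i(d)})$, with $\kappa_d=0$ when the denominator vanishes. Applying the junction tree property to these components one at a time gives

$$\mu(x_W)=\mu(x_U)\prod_d\kappa_d(x_d,x_{i(d)}).$$

We check Lemma 1(c) for the new tree. At a node outside $U$, the branches have the same node sets as before. At $j\in U$, fix $x_j$ and divide the branches into two groups. The function $\mu(x_U)$ factors across the groups, and each $\kappa_d$ depends on only one group. Hence $\mu(x_W)$ factors as well.

(b) Suppose that a cluster $C$ outside a $\mathcal V$-bond $D$ separates two members of $D$. Divide the branches of $T/\mathcal V$ at $C$ into groups $A,B$, both meeting $D$. By Theorem 3, no $W$-bond avoiding $C$ meets both groups. Lemma 2 for $W$ gives $\langle A,B\mid C\rangle$, and this contradicts Lemma 2 for $\mathcal V$. □

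*Lemma 5:* Let $T$ be a junction tree on $W$. Let $Q,c_1,\dots,c_r$ partition $W$ into nonempty sets connected in $T$, and suppose that $\langle c_j,W\setminus(Q\cup c_j)\mid Q\rangle$ holds for every $j$.

Then $T[Q],T[c_1],\dots,T[c_r]$ can be completed to a junction tree on $W$ by adding one edge from each $c_j$ to $Q$. Given only these subtrees, each new edge can be found with $O(\log M)$ split tests.

*Proof:* Let $\mathcal D_j$ be the family of $W$-bonds meeting both $c_j$ and $W\setminus c_j$. By Lemma 2, every member of $\mathcal D_j$ meets $Q$. Being connected in $T$, it contains the shortest path of $T$ between $c_j$ and $Q$, including its ends. Hence there are nodes $u_j\in c_j$ and $q_j\in Q$ that belong to every member of $\mathcal D_j$.

Choose any nodes with this property, and add the edges $u_jq_j$. A bond that avoids $Q$ lies in one $c_j$ and is connected there. Now let $D$ be a bond meeting $Q$. Its intersections with $Q,c_1,\dots,c_r$ are connected or empty. If it meets $c_j$, then $D\in\mathcal D_j$, so it contains both $u_j$ and $q_j$. Thus every bond is connected in the new tree, and Theorem 3 applies.

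To find the endpoints, let $S$ be $Q$ or $c_j$. List its nodes as $s_1,s_2,\dots$ so that every initial segment is connected in $T[S]$. By Lemma 2, a set $Z\subseteq S$ meets every member of $\mathcal D_j$ iff

$$\langle c_j\setminus Z,\;W\setminus(c_j\cup Z)\mid Z\rangle. \tag{1}$$

This holds for $Z=S$. Binary search finds the least $l\ge1$ for which it holds with $Z=\{s_1,\dots,s_l\}$.

We claim that $s_l$ belongs to every member of $\mathcal D_j$, which we may assume nonempty. Root $T[S]$ at $s_1$, and let $g\in S$ belong to every member. For $D\in\mathcal D_j$, the first listed node of $D\cap S$ is its top node. This node is $g$ or an ancestor of $g$, and $D$ contains the path from it to $g$. The node $s_l$ is the last of these top nodes, so it lies on all these paths. □

*Theorem 6:* Let $Q\ne\emptyset$ be connected in some junction tree on $V$, and let $c_1,\dots,c_r$ be the blocks of $V$ given $Q$. Each of $Q,c_1,\dots,c_r$ has a junction tree. Every choice of such trees extends to a junction tree on $V$ by adding one edge from each $c_j$ to $Q$.

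*Proof:* The blocks are connected in the given tree by Theorem 3. By Lemma 4(a), the induced subtrees are junction trees and can be replaced, one at a time, by the chosen ones. Now apply Lemma 5. □

The case $Q=\{i\}$ contains [1, Theorem 5]. The freedom to use a whole subtree $Q$ is what the algorithm needs: it will look for a subtree that divides the problem well, without having to identify a single node that does so.

## V. Algorithm to Find a Junction Tree

Let $\mathcal V$ have $m\ge2$ clusters, with union $W$, and put $h=\lceil m/30\rceil$. A family of clusters is *large* if it has more than $m-h$ members.

### A. Sweeps

Suppose that a cluster $v$ is *released*, that is, removed from the conditioning family $Z$. Each old block is a bond, so it lies in a new block. A new block not containing $v$ is disjoint from the old $Z$, so it is an old block. The only change, therefore, is that $v$ absorbs some number $k\ge0$ of old blocks to form one new block.

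*Algorithm 1 (Sweep):* The input is a nonempty $Q\subseteq\mathcal V$ and an ordering of $\mathcal V\setminus Q$. Start with $Z=\mathcal V$, and release the clusters outside $Q$ in the given order. At the release of $v$:

- Find the $k$ old blocks absorbed by $v$.
- If $k+1>m-h$, stop. The sweep is *stuck*, and it returns the new block $D$.
- Otherwise, if $k\ge1$, record the *merge* consisting of $v$ and these $k$ blocks.

A sweep that never gets stuck is *complete*. In either case, its *plan* is the list of recorded merges, and its *weight* is

$$L=\sum_{\text{recorded merges}}k\log(2m/k).$$

A complete sweep ends with the blocks given $Q$. A stuck sweep returns a large bond disjoint from $Q$.

*Lemma 7:* A sweep can be performed with $O(m+L)$ split tests.

*Proof:* We use the standard binary splitting method of group testing. Keep the blocks at distinct leaves of a balanced binary tree with $m$ leaves. After a release, a union $U$ of old blocks satisfies $\langle U,\mathcal V\setminus(U\cup Z)\mid Z\rangle$ iff none of these blocks is absorbed. Apply this test to the blocks below the root, and recursively at both children of every vertex where it fails.

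At depth $d$, at most $\min(2^d,k)$ tests fail. A release thus costs one test if $k=0$, and $O(k\log(2m/k))$ tests otherwise. For the release at which the sweep gets stuck, this is $O(m)$. □

*Remark:* This already removes the exponential search of [1], deterministically. Assume regularity. Without the stopping rule, a sweep of $V$ with $Q=\{i\}$ computes $P_i$ in $O(M\log M)$ tests, since the values of $k$ sum to less than $M$.

Give the edge $uv$ a weight equal to the number of $i$ for which $u$ and $v$ lie in the same member of $P_i$. Every tree has weight at most $\sum_i\sum_{c\in P_i}(|c|-1)$, and by Theorem 3 equality holds exactly for junction trees. So $O(M^2\log M)$ tests and a maximum-weight spanning tree decide existence, just as in [2, Sec. 4]. We now remove a factor $M$.

### B. Using a Stuck Sweep

Say that $Z$ *isolates* a cluster $y\notin Z$ if $\{y\}$ is a block given $Z$. One split test decides this. It means that $Z$ meets every bond that contains $y$ and has at least two members.

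*Definition 3:* Suppose $y\notin Z$ is not isolated by $Z$. Let $K(y,Z)$ be the intersection of all bonds with at least two members that contain $y$ and avoid $Z$. □

Directly from the definition,

$$K(y,Z)=\{y\}\cup\{v\notin Z\cup\{y\}: Z\cup\{v\}\text{ isolates }y\}. \tag{2}$$

Thus $K(y,Z)$ can be computed with at most $m$ tests. It is connected in any tree in which all bonds are connected, because it is a nonempty intersection of subtrees.

When a sweep gets stuck, we will try three such families as $Q$. If all three sweeps get stuck too, the following obstruction is likely to appear.

*Lemma 8:* Let $y_1,y_2,y_3$ be clusters isolated by $Z\cup\{v,v'\}$ but not by $Z$. Suppose that, for each $a$, a bond $D_a$ disjoint from $K(y_a,Z)$ contains $y_b$ for both $b\ne a$. Then there is no tree on $\mathcal V$ in which every bond is connected.

*Proof:* Suppose there is one. Since $y_a\notin D_a$, the three clusters are distinct. Let $\rho$ be their median, the vertex common to the three paths between them. Each $D_a$ contains one of these paths, so it contains $\rho$. Hence $\rho$ differs from every $y_a$, and $y_1,y_2,y_3$ lie in three different branches at $\rho$.

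One of these branches, say that of $y_1$, contains neither $v$ nor $v'$. Every bond in the definition of $K(y_1,Z)$ contains $v$ or $v'$. It therefore leaves this branch, and so contains $\rho$. Thus $\rho\in K(y_1,Z)\cap D_1$, a contradiction. □

### C. The Recursive Algorithm

We maintain a forest on $V$, initially without edges. The procedure below receives a family $\mathcal V$ of components of this forest and connects them into one tree.

To *execute* a plan is to call the procedure on each recorded merge in order. At the time of such a call, each absorbed block is a single component, so the call has $k+1$ clusters. Sweeps themselves do not change the forest.

*Algorithm 2 (Connect$(\mathcal V)$):* If $m=1$, return. Otherwise perform trials as follows, starting a new one whenever a trial is abandoned.

1. Draw a uniform ordering $\pi_1,\dots,\pi_m$ of $\mathcal V$ and uniform clusters $y_1,y_2,y_3$, all independently. Put $Z_t=\{\pi_1,\dots,\pi_t\}$, with $Z_0=\emptyset$. Every sweep of this trial releases clusters in the reverse order of $\pi$.
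2. Sweep with $Q=\{\pi_1\}$. Unless an exit below is taken, the sweep is stuck at the release of some $\pi_{t+1}$, with $t\ge1$. Let $Y$ be the set of clusters $y$ for which $\{y\}$ is an old block absorbed at that release.
3. Abandon the trial if some $y_a\notin Y$. Otherwise compute $Q_a=K(y_a,Z_{t-1})$ for $a=1,2,3$, and abandon the trial if some $Q_a$ is large.
4. Sweep with $Q=Q_a$ for $a=1,2,3$. Unless an exit is taken, these sweeps return large bonds $D_1,D_2,D_3$.
5. If $y_b\in D_a$ whenever $a\ne b$, stop the entire computation and report that no junction tree exists. Otherwise abandon the trial.

The following exits are checked after every sweep.

- *Exit A.* If the sweep is complete, execute its plan and call Connect$(Q)$. Attach the blocks given $Q$ to $Q$ by the searches of Lemma 5, and return.
- *Exit B.* If the sweep is stuck and $L\ge m$, execute its plan. Call Connect on the components that now make up $W$, and return.

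A member of $Y$ is isolated by $Z_{t+1}$ but not by $Z_t$, and hence not by $Z_{t-1}$. So Step 3 is well defined. The searches in Exit A are defined even when no junction tree exists, since (1) is monotone in $Z$ and holds for $Z=S$. Every recursive call has fewer than $m$ clusters. By induction, a call that returns has connected its clusters into one tree.

*Algorithm 3:*

- Test each $\mathcal F_i$ for regularity. If a test fails, report that no junction tree exists.
- Call Connect on the single nodes of $V$.
- If it returns a tree, test $\langle B,V\setminus(B\cup\{i\})\mid\{i\}\rangle$ for each node $i$ and each branch $B$ at $i$. Output the tree if all $2(M-1)$ tests succeed. Otherwise report that no junction tree exists.

*Proof of Correctness of Algorithm 3:* By Lemma 1(b), we may assume regularity. The final tests succeed iff, for every $i$, no $V$-bond avoiding $i$ meets two branches at $i$. By Theorem 3, they succeed exactly for junction trees. It remains to show that a negative report is never made when a junction tree exists.

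Call a call of Connect *feasible* if some junction tree on $W$ contains all current forest edges within $W$. We show by induction on $m$ that a feasible call makes no negative report, and that the tree it returns is a junction tree on $W$. For $m=1$, feasibility says that the single component is already a junction tree.

For $m\ge2$, we maintain the invariant that some junction tree $T$ on $W$ contains the current forest edges within $W$. The original clusters of $\mathcal V$ are connected in any such $T$. By Lemma 4(b), all $\mathcal V$-bonds are connected in $T/\mathcal V$. Lemma 8, with $Z=Z_{t-1}$, $v=\pi_t$, and $v'=\pi_{t+1}$, then rules out a report in Step 5.

Each recursive call acts on a set $U$ that is one of the following: the union of a bond, a single cluster, the union of a family $K(y,Z)$, or $W$ itself. In each case $U$ is connected in $T$. By Lemma 4(a) the call is feasible, so by induction it makes no negative report and returns a junction tree on $U$. Substituting this tree for $T[U]$ restores the invariant, again by Lemma 4(a).

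In Exit B, the last call acts on $W$, and we are done. In Exit A, the components after the recursive calls are $Q$ and the blocks given $Q$. The invariant and Lemma 2 supply the hypotheses of Lemma 5, which completes the induction.

If $V$ has a junction tree, the initial call is feasible. Termination with probability 1 follows from Theorem 10 below. □

## VI. Complexity Issues

### A. Probability of Abandoning a Trial

*Lemma 9:* On every input, a trial is abandoned with probability less than $1/2$.

*Proof:* Put $\varepsilon=(h-1)/m<1/30$. A large family omits at most $\varepsilon m$ clusters. A trial is abandoned only if the first sweep is stuck and one of the following events occurs.

*(i) For some $a$, $y_a\notin Y$.* At the stuck release, $k\ge m-h$ disjoint blocks are absorbed. Together they contain at most $m-2$ clusters, since they omit $\pi_1$ and $\pi_{t+1}$. Hence $|Y|+2(k-|Y|)\le m-2$, which gives $|Y|\ge m-2(h-1)$. The set $Y$ depends only on $\pi$, so this event has probability at most $2\varepsilon$ for each $a$.

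*(ii) For some $a$, $y_a\in Y$ and $Q_a$ is large.* Fix $y=y_a$. Let $j\ge0$ be the first index, if there is one, such that $Z_j$ neither contains nor isolates $y$ and $K(y,Z_j)$ is large. This is a stopping time for the sequence $\pi_1,\pi_2,\dots$.

In the present event, $j\le t-1$. Thus $Z_{j+1}\subseteq Z_t$ neither contains nor isolates $y$, and (2) gives $\pi_{j+1}\notin K(y,Z_j)$. Given the sequence up to time $j$, the cluster $\pi_{j+1}$ is uniform outside $Z_j$, and $K(y,Z_j)$ is disjoint from $Z_j$. For each $a$, the probability is therefore at most

$$1-\frac{m-h+1}{m-j}\le\varepsilon.$$

*(iii) For some $a\ne b$, the sweep with $Q_a$ is stuck and $y_b\notin D_a$.* The outcome of that sweep, whether or not the trial reaches it, is determined by $\pi$ and $y_a$. It is independent of $y_b$. The probability is at most $\varepsilon$ for each ordered pair $(a,b)$.

The total is at most $6\varepsilon+3\varepsilon+6\varepsilon<1/2$. □

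### B. Complexity of Algorithm 3

For the operation count, suppose that $\Omega$ has $N$ points and is given by a *table*. For each point, the table lists its measure and, for each $i$, a label in $\{1,\dots,N\}$ naming its atom of $\mathcal F_i$. We count exact additions, multiplications, and equality tests of real numbers, together with operations on words of $O(\log(NM))$ bits. The following is our main result.

*Theorem 10:* For any $M$ σ-fields on a discrete space with a finite signed measure, Algorithm 3 finds a junction tree if one exists, and otherwise reports that none exists. It makes at most $M$ regularity tests and $O(M\log M)$ expected split tests. On a table with $N$ points, it can be implemented with $O(NM\log M)$ expected operations.

*Proof:* Correctness was proved in Section V-C. At most $M-1$ edges are ever added, so all the searches of Lemma 5 together cost $O(M\log M)$ tests. The final check costs $O(M)$. We bound the remaining tests.

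Let $\Phi(n)=(n-1)\log n$. We claim that a call with $m$ clusters, including its recursive calls, makes at most $c\,\Phi(m)$ of these tests in expectation, for an absolute constant $c$. This is clear for $m=1$.

Let $m\ge2$. An abandoned trial costs $O(m)$ tests, because it has at most four sweeps, each of weight less than $m$, and at most three evaluations of (2). It leaves the forest unchanged. By Lemma 9, the expected number of abandoned trials is less than 1. The last trial costs $O(m+L)$, where $L$ is the weight of the executed plan, or 0 if there is none.

Let $n_1,\dots,n_s$ be the sizes of the recursive calls prescribed by the last trial. A call of size $n_l$ that returns lowers the number of components by $n_l-1$, so $\sum_l(n_l-1)\le m-1$. Define

$$\begin{aligned}\Delta&=\Phi(m)-\sum_l\Phi(n_l)\\&=\sum_l(n_l-1)\log\frac m{n_l}+\Big(m-1-\sum_l(n_l-1)\Big)\log m.\end{aligned} \tag{3}$$

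Every term in the second line is nonnegative. We show that $m+L=O(\Delta)$.

Put $\gamma=\log(30/29)$. A recorded merge gives a call of size $n=k+1\le m-h\le29m/30$. Since also $n\le2k$,

$$k\log\frac{2m}k\le k\Big(2+\log\frac mn\Big)\le\Big(1+\frac2\gamma\Big)(n-1)\log\frac mn.$$

Hence $L\le(1+2/\gamma)\Delta$. In Exit B we have $m\le L$, so $m=O(\Delta)$ as well. In Exit A every call has size at most $m-h$, and in Step 5 there are no calls. In both cases (3) gives $\Delta\ge\gamma(m-1)$.

The call's own expected cost is therefore at most $c\,\mathbf E[\Delta]$, for an absolute constant $c$. By induction, its total expected cost is at most

$$c\,\mathbf E\Big[\Delta+\sum_l\Phi(n_l)\Big]=c\,\Phi(m).$$

A negative report inside a recursive call only shortens the computation. Taking $m=M$ proves the bound on tests. The operation count is proved in Appendix B. □

### C. A Lower Bound

*Theorem 11:* Consider a randomized algorithm that learns about its input only through yes/no questions, and that outputs a junction tree with probability 1 whenever one exists. For some collection of $M$ σ-fields with a probability measure, it asks at least $(M-2)\log M$ questions in expectation.

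*Proof:* For a tree $T$ on $V$, put independent uniform bits on its edges, and let $\mathcal F_i$ be generated by the bits incident with $i$. Given $\mathcal F_i$, different branches at $i$ depend on disjoint sets of the remaining bits. So $T$ is a junction tree.

For an edge $ij$, fixing all the other σ-fields leaves just the bit of that edge free, and each of $\mathcal F_i$ and $\mathcal F_j$ determines it. Thus $\{i,j\}$ is a bond. By Theorem 3, $T$ is the only junction tree.

Cayley's formula now gives $M^{M-2}$ inputs that require different outputs. For almost every fixed choice of the algorithm's random bits, their answer sequences form a prefix code. Its average length is at least $\log M^{M-2}$. Averaging over the random bits proves the theorem. □

## VII. An Example

Small bonds need not exist, so sweeps from a random starting node alone may make no progress.

*Example 2: Reed–Solomon Symbols:* Let $2\le d\le\lceil M/30\rceil$. Let $\Omega$ be the set of polynomials of degree less than $d$ over a finite field with at least $M$ elements, with the uniform measure. Let $\mathcal F_1,\dots,\mathcal F_{M-1}$ be generated by evaluations at distinct points, and let $\mathcal F_M$ contain all events.

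Fixing node $M$, or any $d$ evaluations, determines the polynomial. The bonds with at least two members are exactly the complements of sets of fewer than $d$ evaluations, and all of them are large.

Suppose node $M$ is not among $\pi_1,\dots,\pi_d$. The first sweep records no merge and gets stuck at $\pi_d$. For an evaluation node $y\in Y$, however, $K(y,Z_{d-2})=\{y,M\}$. The sweep with this set is complete, and the algorithm returns the star centered at $M$.

Now replace $\mathcal F_M$ by one more evaluation. Then $K(y,Z_{d-2})=\{y\}$, and the sweep with this set returns the complement of $Z_{d-2}\cup\{y\}$. Any three distinct members of $Y$ give the obstruction of Lemma 8, so no junction tree exists. □

## VIII. Conclusion

For regular σ-fields, the junction trees are exactly the trees in which every bond is connected. This extends the existence theorem of [1] to subtrees and shows that the worst-case expected number of tests needed to find a junction tree without error is $\Theta(M\log M)$, for signed and unsigned measures alike.

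Our results concern exact tests on the given σ-fields. They do not address estimation from samples, or the choice of a good lifting when no junction tree exists. We do not know whether $O(M\log M)$ tests suffice deterministically.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* All sums converge absolutely, since $\mu$ is a finite signed measure.

(a) Fix $x_Z$. If $\mu(x_Z)=0$, then under either hypothesis the array $\mu(x_A,x_B,x_Z)$ vanishes, and both conditions hold at $x_Z$. If $\mu(x_Z)\ne0$, summing over rows and columns shows that the array is a product iff

$$\mu(x_A,x_B,x_Z)\mu(x_Z)=\mu(x_A,x_Z)\mu(x_B,x_Z)$$

for all $x_A,x_B$. By additivity, this identity extends from atoms to all events of $\mathcal F_A$ and $\mathcal F_B$.

(b) Every node $i$ vacuously separates $\emptyset$ from $V$, as observed in [1, Lemma 6].

(c) Necessity follows from (a). Conversely, any two sets separated by $i$ are contained in $A\cup\{i\}$ and $B\cup\{i\}$ for some division of the branches. Independence given $\mathcal F_i$ is unaffected by adjoining $\mathcal F_i$ to either side, and it passes to sub-σ-fields. □

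*Proof of Lemma 2:* A product remains a product when some of its arguments are fixed. Hence $\langle A,B\mid Z\rangle$ implies $\langle A\cap D,B\cap D\mid\mathcal V\setminus D\rangle$ for every $D$ disjoint from $Z$. If $D$ meets both $A$ and $B$, it is therefore not a bond.

Conversely, suppose $\langle A,B\mid Z\rangle$ fails. Choose a minimal $D\subseteq A\cup B$ for which $\langle A\cap D,B\cap D\mid\mathcal V\setminus D\rangle$ fails. Then $D$ meets both $A$ and $B$. Fix the atoms outside $D$ so that the resulting array $s(x_D)$ is not a product across $A\cap D$ and $B\cap D$. In particular, $s\ne0$.

If $D$ were not a bond, we could write $s=f(x_{D_1})g(x_{D_2})$ for a partition of $D$ into nonempty families $D_1,D_2$. Fix $x_{D_2}$ with $g(x_{D_2})\ne0$. Minimality of $D$, applied to $D_1$, shows that $f$ is a product across $A\cap D_1$ and $B\cap D_1$. The same argument applies to $g$. Then $s$ is a product across $A\cap D$ and $B\cap D$, a contradiction. So $D$ is a bond, and the first assertion follows.

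Single clusters are bonds. The union of two intersecting bonds is also a bond. Indeed, in any split of the union given its complement, each of the two bonds lies on one side by the first assertion, and they must lie on the same side. Hence the maximal bonds disjoint from $Z$ partition $\mathcal V\setminus Z$. The last assertion now follows from the first. □

## Appendix B: Implementation of Algorithm 3

We prove the operation count in Theorem 10. A *label array* for $A\subseteq V$ assigns to each point a label in $\{1,\dots,N\}$ naming its atom of $\mathcal F_A$. From arrays for $A$ and $B$, radix sorting produces one for $A\cup B$ in $O(N)$ operations. We call this a *join*.

Given arrays for $A$, $B$, and $Z$, a split test costs $O(N)$ operations. Sort the points by their three labels, add the measures of points with equal labels, and discard zero sums. For each $Z$-label with surviving entries, choose one such entry $s(a_0,b_0)$. The array $s$ is a product iff its nonzero entries fill a rectangle and satisfy

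$$s(a,b)s(a_0,b_0)=s(a,b_0)s(a_0,b).$$

Both conditions can be checked in time linear in the number of entries. The answer is unchanged if the arrays for $A$ or $B$ also include nodes of $Z$. Given an array for $V$, a regularity test costs $O(N)$ as well.

It remains to count joins. For each forest component, we store an ordering of its nodes with connected initial segments, and an array for each initial segment.

*Sweeps.* Arrays for all the conditioning families, and for all the families of previously released clusters, take $O(m)$ joins. These suffice for the root test at each release.

Initially put each cluster at its own leaf of the binary tree, and store at each vertex the array of the contents below it. Unreleased clusters belong to $Z$, so their presence is harmless. If the root test succeeds, nothing needs updating.

Otherwise empty the leaf of the released cluster $v$, refresh its ancestors, and search downward. The array for the second side of a test is that of $v$ at the root. At a child, it is the join of the parent's second-side array with the array stored at the sibling. Afterward, empty the $k$ absorbed leaves, put the new block at the leaf of $v$, and refresh the ancestors of these leaves.

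This takes $O(\log m+k\log(2m/k))=O(k\log(2m/k))$ joins. A sweep thus takes $O(m+L)$ joins. Blocks are kept as linked lists.

*The sets $K(y,Z)$.* Compute arrays for $Z$ and $\mathcal V\setminus\{y\}$ once. Each test in (2) then needs one more join, for a total of $O(m)$.

*Attachments.* Prefix and suffix joins over the components give arrays for all the sets $W\setminus c_j$ in $O(m)$ joins. With the stored initial segments, these suffice for the tests (1).

After all the new edges have been determined, insert them one at a time. At each insertion, reorder the smaller of the two components by a search from its endpoint of the new edge. Append it to the ordering of the larger component, using one join per appended node. A node is appended only when the size of its component at least doubles, so this costs $O(M\log M)$ joins over the entire run.

*The final check.* One upward pass and one downward pass on the tree, with prefix and suffix joins among siblings, give arrays for both sides of every edge in $O(M)$ joins.

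Apart from $O(M\log M)$ joins in total, each trial therefore uses a number of joins satisfying the bound used for its tests in Theorem 10. The same induction gives $O(M\log M)$ expected joins and tests, and hence $O(NM\log M)$ expected operations. □

## References

[1] P. Pakzad and V. Anantharam, "A new look at the generalized distributive law," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1132–1155, June 2004.

[2] S. Aji and R. McEliece, "The generalized distributive law," *IEEE Trans. Inform. Theory*, vol. 46, pp. 325–343, Mar. 2000.

[3] R. Tarjan and M. Yannakakis, "Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs," *SIAM J. Comput.*, vol. 13, pp. 566–579, 1984.

[4] C. Chow and C. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inform. Theory*, vol. IT-14, pp. 462–467, May 1968.

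[5] M. Jagadish and A. Sen, "Learning a bounded-degree tree using separator queries," in *Proc. Algorithmic Learning Theory*, 2013.

[6] R. Afshar and M. Goodrich, "Exact learning of multitrees and almost-trees using path queries," arXiv:2208.04216, 2022.

[7] G. Lugosi, J. Truszkowski, V. Velona, and P. Zwiernik, "Learning partial correlation graphs and graphical models by covariance queries," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] L. Devroye, G. Lugosi, and P. Zwiernik, "Property testing in graphical models: Testing small separation numbers," arXiv:2405.10412, 2024.

[9] C. Beeri, R. Fagin, and J. Howard, "A complete axiomatization for functional and multivalued dependencies in database relations," in *Proc. ACM SIGMOD*, 1977.

[10] Y. Sagiv, C. Delobel, D. Parker, and R. Fagin, "An equivalence between relational database dependencies and a fragment of propositional logic," *J. ACM*, vol. 28, pp. 435–453, 1981.

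[11] D. Geiger and J. Pearl, "Logical and algorithmic properties of conditional independence and graphical models," *Ann. Statist.*, vol. 21, pp. 2001–2021, 1993.

[12] D. Angluin and J. Chen, "Learning a hidden graph using $O(\log n)$ queries per edge," *J. Comput. Syst. Sci.*, vol. 74, pp. 546–556, 2008.
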